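# A RANDOMIZED HALPERN–HAUGAZEAU ALGORITHM FOR SPLIT TRI-EQUILIBRIUM PROBLEMS: STRONG CONVERGENCE, AND OPTIMAL COMPLEXITY FOR LARGE INDEX SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fixing the extra argument of a trifunction gives an ordinary equilibrium problem, which we call a slice. The Halpern-type iteration of Abed and Hashoosh for split tri-equilibrium and fixed point problems is defined only when all slices in each space have the same resolvent. We remove this restriction for solvable problems whose slices are monotone and have resolvents. Given increasing finite families of slices that determine the solution nearest to the starting point, our algorithm converges strongly to that solution for every outcome of its random choices. For $N$ slices, it makes every residual at most $\varepsilon\le R$ with

$$O\big(N(R/\varepsilon)^{2/3}+N^{3/5}(\ln 2N)^{2/5}(R/\varepsilon)^2\big)$$

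expected evaluations, where $R$ is the initial distance to the solution set. The classical bound is $O(N(R/\varepsilon)^2)$. Our bound is optimal up to an absolute constant when $R/\varepsilon\ge200$ and $N/\ln 2N\ge(R/\varepsilon)^{10/3}$. Deterministic methods need order $NR/\varepsilon$ evaluations, and this order is attained as $N\to\infty$.

2020 Mathematics Subject Classification. 47H09; 47J25; 49J40; 65Y20; 90C34.

Key words and phrases. split equilibrium; trifunction; strong convergence; Halpern iteration; randomized algorithm; oracle complexity.

## 1. INTRODUCTION

This paper develops a strongly convergent method for split tri-equilibrium problems and estimates its cost. Such a problem asks for a point that solves a family of equilibrium problems and whose image under a bounded linear operator solves a second family. Three lines of research bear on it.

The first line concerns split equilibrium problems, introduced by He [2]. Kazmi and Rizvi [3] obtained strong convergence in the presence of a fixed point constraint. Sulaver [4] recently found sharp conditions on vanishing resolvent parameters for a related iteration. Abed and Hashoosh [1, Theorem 3.1] stated strong convergence of a Halpern-type iteration for trifunctions. Their iteration needs one resolvent that serves all values of the extra argument. This exists only when the problem reduces to one bifunction in each space (Remark 3.1).

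The second line concerns systems of many constraints. Outer approximation methods, which go back to Haugazeau [5], converge strongly for countable systems [6], including systems of equilibrium problems [7]. For $N$ constraints, the usual argument makes all residuals at most $\varepsilon$ in $O(N\varepsilon^{-2})$ evaluations. For a single nonexpansive mapping, Halpern's iteration [8] needs $O(\varepsilon^{-1})$ evaluations [9, 10], which is optimal [11]. For general systems of nonexpansive mappings, we know of no dimension-free bound below $N\varepsilon^{-2}$.

The third line concerns minimizing the maximum of $N$ convex Lipschitz functions. Carmon, Jambulapati, Jin and Sidford [12] showed that the leading cost is $N\varepsilon^{-2/3}$ up to logarithmic factors, and the remaining term was improved in [13]. These results cover distances to convex sets. They do not cover the residual of a resolvent, which need not be convex.

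We obtain the leading term $N\varepsilon^{-2/3}$ for general monotone equilibrium and nonexpansive constraints, with no logarithmic factor in that term. The algorithm uses Halpern's iteration to test constraints, Haugazeau's projection to move, and Clarkson's sampling idea [14] to keep a small working set. It produces points such that each constraint fails at no more than one of them. A suitable average of these points is then accurate for all constraints together.

Our contributions are the following.

- (C1) We prove strong convergence to the nearest solution when each monotone slice has its own resolvent, under (H1)–(H3) below (Theorem 3.4(i)).
- (C2) We bound the expected cost of making all residuals small. The bound is never worse in order than $N\varepsilon^{-2}$, and it is of smaller order whenever $N\to\infty$ and $\varepsilon\to0$ (Theorem 3.4(ii)).
- (C3) For infinite families of dimension $d>10/3$, in the sense of Definition 3.2, we show that the optimal cost has order $\varepsilon^{-d-2/3}$ (Theorem 3.4(iii) and Corollary 3.6).
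- (C4) We show that randomization is necessary. As $N\to\infty$, the optimal deterministic cost has order $N\varepsilon^{-1}$ (Theorem 3.5 and Proposition 3.7).

## 2. PRELIMINARIES

All Hilbert spaces are real, and $P_C$ is the metric projection onto $C$. If $T:\mathcal H\to\mathcal H$ is nonexpansive and $G=I-T$, then

$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|Gx-Gy\|^2. \tag{2.1}$$

**Lemma 2.1** ([15]). *If $T:\mathcal H\to\mathcal H$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Definition 2.2.** Let $\mathcal A\subset\mathcal H$ be nonempty, closed and convex, and let $r>0$. A bifunction $f:\mathcal A\times\mathcal A\to\mathbb R$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. It *has a resolvent* $S$ if, for every $g\in\mathcal H$, there is $Sg\in\mathcal A$ with

$$f(Sg,y)+\tfrac1r\langle y-Sg,Sg-g\rangle\ge0\qquad(y\in\mathcal A). \tag{2.2}$$

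For monotone $f$, adding two instances of (2.2) shows that $Sg$ is unique and that $S$ is firmly nonexpansive. Its fixed points are the $x\in\mathcal A$ with $f(x,\cdot)\ge0$. The resolvent exists if, in addition, $f$ vanishes on the diagonal, is upper hemicontinuous in its first argument, and is convex and lower semicontinuous in its second [7].

The next lemma is the estimate behind the rate of Halpern's iteration.

**Lemma 2.3** (cf. [9, 10]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive and $y_1\in\mathcal H$. Put*

$$y_{m+1}=\frac1{m+1}y_1+\frac m{m+1}Ty_m,\qquad g_m=y_m-Ty_m. \tag{2.3}$$

*For $p\in\operatorname{Fix}(T)$ and $m\ge1$,*

$$\langle g_m,y_1-p\rangle\ge\frac m2\|g_m\|^2,\qquad \langle y_1-y_m,y_1-p\rangle\ge\frac12\|y_1-y_m\|^2.$$

*Proof.* Set $w_m=m(y_1-y_m)$ and $V_m=\langle g_m,w_m\rangle-\frac{m(m-1)}2\|g_m\|^2$. Then $w_{m+1}=w_m+mg_m$ and $m(m+1)(y_{m+1}-y_m)=w_m-m^2g_m$. Expanding and using (2.1),

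$$V_{m+1}-V_m=m(m+1)\Big(\langle g_{m+1}-g_m,y_{m+1}-y_m\rangle-\tfrac12\|g_{m+1}-g_m\|^2\Big)\ge0.$$

Since $V_1=0$, we get $\langle g_m,y_1-y_m\rangle\ge\frac{m-1}2\|g_m\|^2$. Adding $\langle g_m,y_m-p\rangle\ge\frac12\|g_m\|^2$ gives the first inequality. The second is equivalent to $\|y_m-p\|\le\|y_1-p\|$, which follows by induction. $\square$

We also need a quantitative form of a classical fact about approximate fixed points.

**Lemma 2.4** (cf. [16]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive. Suppose that finitely many points $y_k$ lie in a ball of radius $D$ and satisfy $\|y_k-Ty_k\|\le\delta$. Then every convex combination $\bar y=\sum\lambda_ky_k$ satisfies $\|\bar y-T\bar y\|\le\delta+\sqrt{2\delta D}$.*

*Proof.* We have $\sum\lambda_k(y_k-\bar y)=0$ and $\sum\lambda_k\|y_k-\bar y\|^2\le D^2$. By (2.1),

$$\tfrac12\sum\lambda_k\|Gy_k-G\bar y\|^2\le\sum\lambda_k\langle Gy_k,y_k-\bar y\rangle\le\delta D.$$

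Hence $\|Gy_k-G\bar y\|\le\sqrt{2\delta D}$ for some $k$. $\square$

## 3. MAIN RESULTS

We formulate the problem and compare the available bounds. We then prove the convergence theorem and the lower bounds.

### 3.1. Problem Formulation

Let $\mathcal A_j\subset\mathcal H_j$, $j=1,2$, be nonempty, closed and convex. Let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear, and let $\mathcal T:\mathcal A_1\to\mathcal A_1$ be nonexpansive. Fix $r>0$ and $\varkappa>0$ with $\varkappa\|A\|^2\le1$.

Let $\beta_1,\beta_2$ be a bifunction and a trifunction on $\mathcal A_1$, and let $\theta_1,\theta_2$ be such a pair on $\mathcal A_2$. Their *slices* are

$$\beta^a=\beta_1+\beta_2(a,\cdot,\cdot)\quad(a\in\mathcal A_1),\qquad \theta^b=\theta_1+\theta_2(b,\cdot,\cdot)\quad(b\in\mathcal A_2).$$

The split tri-equilibrium problem of [1] has the solution set

$$\mathcal M=\{x\in\mathcal A_1:\ Ax\in\mathcal A_2,\ \ \beta^a(x,\cdot)\ge0\text{ and }\theta^b(Ax,\cdot)\ge0\text{ for all }a,b\}.$$

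We assume:

- (H1) Every slice is monotone and has a resolvent, denoted by $S_a^\beta$ or $S_b^\theta$.
- (H2) $\Omega:=\operatorname{Fix}(\mathcal T)\cap\mathcal M\ne\emptyset$.

Fix $z_0\in\mathcal H_1$ and $a_0\in\mathcal A_1$. Choose increasing sequences of nonempty finite sets $I_n\subset\mathcal A_1$ and $I_n'\subset\mathcal A_2$, with $a_0\in I_1$. Define

$$\operatorname{Res}_n(x)=\max\Big\{\sup_{a\in I_n}\|x-S^\beta_ax\|,\ \sqrt\varkappa\sup_{b\in I_n'}\|Ax-S^\theta_bAx\|,\ \|x-\mathcal TS^\beta_{a_0}x\|\Big\}.$$

Let $\operatorname{Res}(x)$ be the same quantity with the suprema taken over $\mathcal A_1$ and $\mathcal A_2$. Its zero set is $\Omega$, which is closed and convex by Lemma 2.1. Put $q=P_\Omega z_0$ and $R=\|z_0-q\|$. The last assumption concerns only the choice of indices.

- (H3) The point nearest to $z_0$ in $\Omega_\infty:=\{x:\operatorname{Res}_n(x)=0\text{ for all }n\}$ belongs to $\Omega$, and hence equals $q$.

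This holds, for example, if the chosen indices are dense and $\beta_2,\theta_2$ are upper semicontinuous in their first arguments.

Some choice satisfying (H3) always exists. By taking a countable union, we find a countable system of slices whose solution set in $\operatorname{Fix}(\mathcal T)$ is as far from $z_0$ as possible. Adding a slice cannot increase this distance. By uniqueness of projections, the nearest point therefore solves every slice.

**Remark 3.1.** The hypotheses of [1] make every slice monotone. The proof of [1, Theorem 3.1] uses a point satisfying (2.2) for all slices at once. By uniqueness, $S_a^\beta$ is then independent of $a$, and $S_b^\theta$ is independent of $b$. Thus, whenever that iteration is defined, (H1) holds and (H3) holds with one index in each space.

Contrary to [1, Lemma 2.7], such a common resolvent need not exist. On $\mathbb R$, take $\beta_1=0$ and $\beta_2(a,x,y)=a^2x(y-x)$. The conditions of that lemma hold with $h=0$, but $S_a^\beta g=g/(1+ra^2)$ depends on $a$. These slices do satisfy (H1).

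**Definition 3.2.** The index sets have *dimension* $d>0$, with constants $C_0,\Lambda$, if the following holds for every $n$. First, $|I_n|,|I'_n|\le C_02^{dn}$. Second, for all $a,b$ there are $a'\in I_n$ and $b'\in I_n'$ such that

$$\|S_a^\beta x-S_{a'}^\beta x\|\le\Lambda2^{-n},\qquad \sqrt\varkappa\,\|S_b^\theta Ax-S_{b'}^\theta Ax\|\le\Lambda2^{-n}\qquad(\|x-z_0\|\le R).$$

In this case

$$\operatorname{Res}(x)\le\operatorname{Res}_n(x)+\Lambda2^{-n}\qquad(\|x-z_0\|\le R). \tag{3.1}$$

Applying (3.1) to $P_{\Omega_\infty}z_0$ shows that (H3) is automatic.

### 3.2. Comparison with Existing Algorithms

Table 1 lists bounds on the number of evaluations needed to make all $N$ residuals at most $\varepsilon$. Here $t=R/\varepsilon\ge1$, and $\widetilde O$ hides logarithmic factors.

TABLE 1. Scope and cost of the methods.

| Method | Constraints | Evaluations | Strong convergence |
|---|---|---|---|
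| Abed–Hashoosh [1] | One resolvent in each space | No bound proved | Yes |
| Haugazeau-type scanning, cf. [5–7] | Nonexpansive | $O(Nt^2)$ | Yes |
| Ball acceleration [12, 13] | Convex Lipschitz functions | $\widetilde O(Nt^{2/3}+t^2)$ | Not addressed |
| Theorem 3.4 | Nonexpansive, in both spaces | $O(Nt^{2/3}+N^{3/5}(\ln2N)^{2/5}t^2)$, expected | Yes |

The second row follows from (3.2) below: there are at most $4t^2$ corrections, and finding each one may take a full scan. For distances to convex sets, the third row is better than ours when $N$ is moderate. For large $N$, ours removes its logarithmic factors.

### 3.3. Convergence Analysis

We describe the algorithm for a *finite system* $(A_i,T_i)$, $1\le i\le N$. Here $T_i$ is a nonexpansive self-mapping of a Hilbert space, and $A_i$ is a linear operator from $\mathcal H_1$ into that space with $\|A_i\|\le1$. The $i$th residual is $\|A_ix-T_iA_ix\|$, a $2$-Lipschitz function of $x$. The set $F$ on which all residuals vanish is assumed nonempty. An *evaluation* is one application of one $T_i$.

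The function $\operatorname{Res}_n$ is the largest residual of the system

$$(I,S_a^\beta)\ \ (a\in I_n),\qquad \big(\sqrt\varkappa A,\ \sqrt\varkappa S_b^\theta(\cdot/\sqrt\varkappa)\big)\ \ (b\in I'_n),\qquad (I,\mathcal TS_{a_0}^\beta).$$

This system has $N_n=|I_n|+|I_n'|+1$ members.

Put $\varphi(x)=\|x-z_0\|^2$ and $H(x)=\{p:\langle p-x,z_0-x\rangle\le0\}$. Then

$$\varphi(p)\ge\varphi(x)+\|p-x\|^2\qquad(p\in H(x)). \tag{3.2}$$

A *cut of depth $\tau>0$ at $x$* is a closed half-space that contains $F$ and has distance at least $\tau$ from $x$. Suppose that $v\neq0$ and $\langle v,A_ix-p\rangle\ge\tau\|v\|$ for all $p\in\operatorname{Fix}(T_i)$. Then $\{z:\langle A_i^*v,x-z\rangle\ge\tau\|v\|\}$ is such a cut. By Lemma 2.3, running (2.3) for $T_i$ from $y_1=A_ix$ therefore gives explicit cuts of depths

$$\tfrac m2\|g_m\|\qquad\text{and}\qquad\tfrac12\|y_m-y_1\|, \tag{3.3}$$

whenever these numbers are positive.

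**Algorithm 3.3.** The input is a finite system, the point $z_0$ and a tolerance $\varepsilon>0$. Put $\eta=\varepsilon/14$. Let $s_*\ge1$ be the largest power of $2$ with $s_*^{10}\ln(2s_*)\le N$. Starting from $x=z_0$, run *epochs* with $s=1,2,4,\dots,s_*,s_*,\dots$ until one produces an output. An epoch uses

$$L=s^2,\quad J=s^3,\quad D=J\eta,\quad \delta=\eta/J,\quad K=\lceil5\ln(2J)\rceil,\quad \sigma=\lceil LN/J^2\rceil.$$

To *test* $i$ at $x$, run (2.3) for $T_i$ from $y_1=A_ix$. Stop at the first $m$ for which $\|g_m\|\le2\delta$ or $m=J$, and call this number $c_i(x)$. The index *passes* if, at that moment,

$$\|g_m\|\le2\delta\qquad\text{and}\qquad\|y_m-y_1\|\le2\eta.$$

Otherwise it *fails*, and (3.3) supplies a cut of depth $\eta$. If $c_i(x)>m$, the first $m$ evaluations reveal this and supply a cut of depth $m\delta$.

At the start of an epoch, set $o=w=x$ and $W=\emptyset$. To *use* a cut $C$ means to make the replacement

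$$x\leftarrow P_{H(o)\cap H(w)\cap H(x)\cap C}(z_0) \tag{3.4}$$

and end the current attempt. While $\varphi(x)\le\varphi(o)+D^2$, repeat the following *attempt*. All random draws are uniform and independent.

1. *Screening.* For $m=1,\dots,J-1$, draw $K$ indices from $\{1,\dots,N\}$ and, if $W\ne\emptyset$, another $K$ from $W$. Run at most $m$ evaluations of each test. As soon as $c_i(x)>m$ is found, use its cut of depth $m\delta$.
2. *Checking.* Test all indices in $W$ and $\sigma$ indices drawn from $\{1,\dots,N\}$. If one fails, use its cut of depth $\eta$.
3. *Sweeping.* Test all $N$ indices and add those that fail to $W$. Record $x$ and set $w=x$. If this epoch has now recorded $L+1$ points $x_0,\dots,x_L$, stop and output

$$\bar x=\sum_{k=0}^{L-1}\lambda_kx_k,\qquad \lambda_k=\frac{(\|x_{k+1}-x_k\|+L\eta)^{-1}}{\sum_{l=0}^{L-1}(\|x_{l+1}-x_l\|+L\eta)^{-1}}. \tag{3.5}$$

The algorithm does not use $R$. The projection (3.4) involves at most four half-spaces. For the split problem, an attempt needs one application of $A$ and at most one of $A^*$.

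**Theorem 3.4.** *Assume* (H1)–(H3). *Let $0<\varepsilon_n\to0$, and let $z_n$ be the output of Algorithm 3.3 for the system defining $\operatorname{Res}_n$, with tolerance $\varepsilon_n$.*

(i) *For every outcome of the draws, each run terminates, $\operatorname{Res}_n(z_n)\le\varepsilon_n$, and $\{z_n\}$ converges strongly to $q=P_{\operatorname{Fix}(\mathcal T)\cap\mathcal M}(z_0)$.*

(ii) *The expected number of evaluations used for $z_n$ is at most an absolute constant times $\Psi(N_n,R/\varepsilon_n)$, where*

$$\Psi(N,t)=N(1+t^{2/3})+N^{3/5}(\ln2N)^{2/5}t^2.$$

(iii) *Suppose that the index sets have dimension $d$ and $\varepsilon_n=2^{-n}$. For $0<\varepsilon\le1/2$, the sequence reaches $\operatorname{Res}(z_n)\le\varepsilon$ after an expected total of*

$$O\big(\varepsilon^{-d-2/3}+\varepsilon^{-2-3d/5}(\ln(1/\varepsilon))^{2/5}\big)$$

*evaluations. This is $O(\varepsilon^{-d-2/3})$ if $d>10/3$. The constants depend only on $d,C_0,\Lambda,R$.*

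*Proof.* Steps 1–4 concern one run on an arbitrary finite system with $\operatorname{dist}(z_0,F)\le R$.

**Step 1 (Boundedness and counting).** We claim that $F\subset H(x)$ at all times. Initially $H(z_0)=\mathcal H_1$. The points $o,w$ are earlier values of $x$, so by induction the set in (3.4) contains $F$. The characterization of the projection then gives the claim for the new $x$.

By (3.2), we always have $\varphi(x)\le R^2$, and a cut of depth $\tau$ increases $\varphi(x)$ by at least $\tau^2$. Throughout an epoch, $x\in H(o)\cap H(w)$. The recorded points therefore satisfy

$$\|x_k-o\|\le D,\qquad \sum_k\|x_{k+1}-x_k\|^2\le D^2. \tag{3.6}$$

The squares of the stated depths of all cuts but the last in an epoch sum to at most $D^2$. The last stated depth is at most $\eta\le D$. So the full sum is at most $2D^2$.

There are at most $L+1\le2L$ sweeps. Consequently an epoch has at most $2D^2/\delta^2+2L\le4J^4$ attempts. At most $2D^2/\eta^2+2L\le4J^2$ of them reach the checking stage.

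**Step 2 (Accuracy of the output).** An index that fails at a recorded point enters $W$, so it passes at every later recorded point of the epoch. Thus each index fails at no more than one of $x_0,\dots,x_L$.

Put $t_k=\|x_{k+1}-x_k\|$. By (3.6), $\sum t_k\le\sqrt L\,D=L^2\eta$. By the Cauchy–Schwarz inequality, the denominator in (3.5) is at least $L^2/(2L^2\eta)$. Hence

$$\lambda_kt_k\le2\eta\qquad(0\le k<L). \tag{3.7}$$

Fix $i$. For $k<L$, let $x_k'=x_k$ if $i$ passes at $x_k$, and let $x_k'=x_{k+1}$ otherwise. Then $i$ passes at every $x_k'$. At most one point was replaced, so (3.7) gives $\|\bar x-\sum\lambda_kx_k'\|\le2\eta$.

Let $y^{(k)}$ be the final point of the test of $i$ at $x_k'$. Then

$$\|y^{(k)}-T_iy^{(k)}\|\le2\delta,\qquad\|y^{(k)}-A_ix'_k\|\le2\eta,\qquad\|y^{(k)}-A_io\|\le3D.$$

For $\bar y=\sum\lambda_ky^{(k)}$ we have $\|\bar y-A_i\bar x\|\le4\eta$. Since $\delta D=\eta^2$, Lemma 2.4 gives $\|\bar y-T_i\bar y\|\le2\delta+\sqrt{12}\,\eta\le6\eta$. Together with Step 1, this yields

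$$\|A_i\bar x-T_iA_i\bar x\|\le14\eta=\varepsilon\quad\text{for all }i,\qquad\|\bar x-z_0\|\le R. \tag{3.8}$$

**Step 3 (Cost of an epoch).** All expectations here are conditional on the preceding epochs. Note that $e^{-K}\le1/(32J^5)$ and $\sigma\le N$.

(a) *Screening.* A screening that ends with a cut of depth $m\delta$ costs at most $2Km^2$. By Step 1, such screenings cost at most $2K\cdot2D^2/\delta^2=4KJ^4$ together. There are at most $4J^2$ other screenings, each costing at most $2KJ^2$. The total is at most $12KJ^4$.

(b) *Slow attempts.* Call an attempt *slow* if the mean of $c_i(x)$ over $\{1,\dots,N\}$, or over a nonempty $W$, exceeds $2$. This is determined before the attempt makes any draws.

In a set with mean above $2$, let $p_m$ be the proportion of indices with $c_i(x)>m$. Then $\sum_{m=1}^{J-1}p_m>1$. A slow attempt thus gets through screening with conditional probability at most

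$$\prod_{m=1}^{J-1}(1-p_m)^K\le e^{-K}.$$

Its checking and sweeping cost at most $3JN$. Their expected cost over all slow attempts is therefore at most $4J^4e^{-K}\cdot3JN\le N$.

(c) *Size of the working set.* Suppose an attempt reaches the checking stage at a point where $v$ indices fail. It reaches the sweep with conditional probability at most $(1-v/N)^\sigma$. If $v>KN/\sigma$, this is at most $e^{-K}$. Sweeps with $v\le KN/\sigma$ add at most $2L\cdot KN/\sigma\le2KJ^2$ indices in total. The final working set $W_{\rm f}$ thus satisfies

$$\mathbb E|W_{\rm f}|\le2KJ^2+4J^2e^{-K}N\le2KJ^2+\frac N{8J^3}.$$

(d) *Other attempts.* If an attempt is not slow and reaches the checking stage, that stage has conditional expected cost at most $2|W|+2\sigma$. The expected total for these stages is at most

$$8J^2(\mathbb E|W_{\rm f}|+\sigma)\le16KJ^4+N+8LN+8J^2.$$

The sweeps of these attempts cost at most $2L\cdot2N$ together.

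Adding the bounds, the expected cost of the epoch is at most $14LN+36KJ^4$. Since $K\le16\ln(2s)$ and $s^{10}\ln(2s)\le N$, this is at most $590s^2N$.

**Step 4 (Cost of a run).** An epoch without output increases $\varphi$ by more than $s^6\eta^2$. Since $\varphi\le R^2$, the run terminates. Every value of $s$ that occurs is at most $\max\{1,2(R/\eta)^{1/3}\}$, and $s_*$ is repeated at most $R^2/(s_*^6\eta^2)$ times after its first use. The expected cost is therefore at most

$$590N\Big(\tfrac43\max\{1,4(R/\eta)^{2/3}\}+s_*^{-4}(R/\eta)^2\Big).$$

By maximality of $s_*$ and the inequality $s_*\le N$, we have $N<(2s_*)^{10}\cdot2\ln(2N)$. Thus $s_*^{-4}\le16(2\ln(2N)/N)^{2/5}$, and the expected cost is $O(\Psi(N,R/\varepsilon))$. The solution set of the $n$th system contains $q$, so (ii) follows.

**Step 5 (Strong convergence).** By (3.8), $\operatorname{Res}_n(z_n)\le\varepsilon_n$ and $\|z_n-z_0\|\le R$. The index sets increase, so Lemma 2.1 places every weak cluster point of $\{z_n\}$ in $\Omega_\infty$. Such a point is within distance $R$ of $z_0$, and by (H3) it equals $q$. Hence $z_n\rightharpoonup q$, and

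$$\|z_n-q\|^2=\|z_n-z_0\|^2-R^2+2\langle z_0-q,z_n-q\rangle\le2\langle z_0-q,z_n-q\rangle\to0.$$

This proves (i).

For (iii), inequality (3.1) gives $\operatorname{Res}(z_n)\le(1+\Lambda)2^{-n}$. Sum the bounds in (ii), using $N_n\le2C_02^{dn}+1$, up to the first $n$ with $(1+\Lambda)2^{-n}\le\varepsilon$. $\square$

### 3.4. Optimality

In the lower bounds, a method knows all the data except $\beta_2$. A *call* submits $a\in\mathcal A_1$ and $g\in\mathcal H_1$ and returns $S_a^\beta g$. Calls and output may depend measurably on previous answers and, for a randomized method, on a random seed. No linear span condition is imposed.

The constructions adapt those of [12] and of Woodworth and Srebro [17] to resolvents.

**Theorem 3.5.** *Let $R>0$ and $0<\varepsilon\le R/200$. Consider problems in $\ell^2$ satisfying* (H1) *and* (H2), *with at most $N$ distinct slices $\beta^a$ and $\operatorname{dist}(z_0,\Omega)\le R$.*

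(i) *Put $T=\lfloor(R/(8\varepsilon))^{2/3}\rfloor$ and suppose $N\ge2T$. For every randomized method making at most $NT/64$ calls, there is such a problem on which its output has $\operatorname{Res}>\varepsilon$ with probability greater than $1/2$.*

(ii) *For every deterministic method making at most $\lfloor N/2\rfloor\lfloor R/(3\varepsilon)\rfloor$ calls, there is such a problem on which its output has $\operatorname{Res}>\varepsilon$.*

*In both cases the problem can be chosen so that $\|S_a^\beta g-S_{a'}^\beta g\|\le6\varepsilon$ for all $a,a',g$.*

*Proof.* Take $z_0=0$, $\mathcal T=I$, $A=I$, $\mathcal A_2=\ell^2$ and $\beta_1=\theta_1=\theta_2=0$. Fix a surjective labelling $i:\mathcal A_1\to\{1,\dots,N\}$, known to the method. For continuous convex functions $f_i\ge0$, put

$$\beta_2(a,x,y)=\big(f_{i(a)}(y)-f_{i(a)}(x)\big)/r.$$

Then (H1) holds, and $S_a^\beta g$ minimizes $f_{i(a)}+\frac12\|\cdot-g\|^2$ over $\mathcal A_1$. Given orthonormal vectors $v_1,\dots,v_T$, put $h=R/\sqrt T$ and

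$$\ell_1(x)=h-\langle x,v_1\rangle,\qquad\ell_j(x)=\langle x,v_{j-1}-v_j\rangle\quad(2\le j\le T).$$

All $\ell_j$ vanish at $x^*=h\sum v_j$, which has norm $R$. Moreover,

$$\sum_{j=1}^T\ell_j(x)=h-\langle x,v_T\rangle. \tag{3.9}$$

**Proof of (i).** Here $T\ge8$ and $h\ge8T\varepsilon$. Let $\mathcal A_1$ be the closed ball of radius $R$ about $0$, with projection $P$.

Choose distinct labels $i_1,\dots,i_T$ uniformly at random. Independently, choose each $v_j$ uniformly from its own set of $B$ standard basis vectors, the $T$ sets being disjoint. Put

$$f_{i_j}=2\varepsilon\max\{\ell_j-2\varepsilon,0\},$$

and let the other $f_i$ vanish. Then $x^*\in\Omega$. For $i(a)=i_j$, the point $y=S_a^\beta g$ satisfies

$$g-y=2\varepsilon\vartheta\nabla\ell_j+\nu y. \tag{3.10}$$

Here $\vartheta\in[0,1]$, with $\vartheta=1$ if $\ell_j(y)>2\varepsilon$, and $\nu\ge0$, with $\nu=0$ unless $\|y\|=R$. Thus $y=P(g-2\varepsilon\vartheta\nabla\ell_j)$ and $\|y-Pg\|\le2\sqrt2\,\varepsilon$. This gives the last assertion of the theorem.

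By averaging over the seed, it suffices to show that a deterministic method with $Q\le NT/64$ calls succeeds on this random problem with probability at most $3/8$.

Simulate the method with a state $t$, initially $0$. On a call $(a,g)$, first increase $t$ by one if $t<T$ and $i(a)=i_{t+1}$. Then return the true answer if $i(a)\in\{i_1,\dots,i_t\}$, and return $Pg$ otherwise. Let $X$ be the final state.

Fix $t<T$, and condition on all the $v_j$ and on $i_1,\dots,i_t$. These data determine whether state $t$ is entered and which calls are made as long as it lasts. The label $i_{t+1}$ is uniform among at least $N/2$ labels. So an entered state is left within $N/4$ calls with conditional probability at most $1/2$. At most $4Q/N$ states are left after more than $N/4$ calls. Therefore

$$\mathbb EX\le\tfrac12(\mathbb EX+1)+4Q/N.$$

It follows that $\mathbb EX\le1+T/8\le T/4$, and hence $\mathbb P(X=T)\le1/4$.

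Call the simulation *exceptional* if a vector $g$, submitted or output in some state $t$, has $|\langle Pg,v_j\rangle|>\varepsilon$ for some $j>t$. Until state $j$ is entered, the simulation does not depend on $v_j$. Also, $Pg$ has at most $R^2/\varepsilon^2$ coordinates exceeding $\varepsilon$ in absolute value. The exceptional event thus has probability at most $(Q+1)TR^2/(\varepsilon^2B)$. Choose $B$ so that this is at most $1/8$.

Outside this event the simulation is the true run. Indeed, a call made in state $t$ with label $i_j$, $j\ge t+2$, has $\ell_j(Pg)\le2\varepsilon$, so its true answer is $Pg$. All other calls are answered correctly by construction.

Suppose now that the simulation is not exceptional and $X<T$, and let $x$ be the output. By (3.9), $\ell_j(Px)\ge(h-\varepsilon)/T\ge7\varepsilon$ for some $j$. Take $a$ with $i(a)=i_j$, and put $y=S_a^\beta x$.

If $\|x-y\|\le\varepsilon$, then $\|Px-y\|\le\varepsilon$, so $\ell_j(y)>2\varepsilon$. In particular, $\langle\nabla\ell_j,y\rangle=\ell_j(y)-\ell_j(0)\ge-h$. By (3.10),

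$$\|x-y\|^2\ge4\varepsilon^2-4\varepsilon\nu h+\nu^2R^2\ge4\varepsilon^2(1-1/T)>\varepsilon^2,$$

a contradiction. Hence $\operatorname{Res}(x)>\varepsilon$. The success probability is at most $1/4+1/8$.

**Proof of (ii).** Let $\mathcal A_1=\ell^2$ and $T=\lfloor R/(3\varepsilon)\rfloor$. Divide the calls into $T$ consecutive rounds of at most $\lfloor N/2\rfloor$ calls. Let $E_i$ be the set of rounds in which label $i$ is not called, and put

$$C_i=\{x:\ell_j(x)=0\text{ for all }j\in E_i\},\qquad f_i=2\varepsilon\operatorname{dist}(\cdot,C_i).$$

Again $x^*\in\Omega$. The resolvent moves $g$ towards $P_{C_i}g$ by the distance $\min\{2\varepsilon,\operatorname{dist}(g,C_i)\}$. In particular, two resolvents differ by at most $4\varepsilon$.

Choose $v_t$ after round $t$, orthogonal to the earlier $v_j$ and to all vectors submitted so far. Choose $v_T$ orthogonal to the output $x$ as well.

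This construction is consistent. If label $i$ is called at $g$ in round $t$, then $t\notin E_i$. The projection of $g$ onto the equations with $j\in E_i$, $j<t$, lies in $g+\operatorname{span}(v_1,\dots,v_{t-1})$. It therefore satisfies all equations with $j>t$ and equals $P_{C_i}g$. So the answer depends only on choices already made.

For $y\in C_i$ we have $\sum_{j\in E_i}\ell_j(x)^2\le\sum_j(\ell_j(x)-\ell_j(y))^2\le4\|x-y\|^2$. Each round belongs to at least half of the sets $E_i$. Averaging over $i$ and using (3.9),

$$\max_i\operatorname{dist}(x,C_i)^2\ge\frac18\sum_j\ell_j(x)^2\ge\frac{h^2}{8T}=\frac{R^2}{8T^2}>\varepsilon^2.$$

Hence $\operatorname{Res}(x)>\varepsilon$. $\square$

By Markov's inequality, part (i) also shows that a method which always succeeds has worst-case expected cost at least $NT/128$. When $N/\ln2N\ge(R/\varepsilon)^{10/3}$, the first term of $\Psi$ dominates. In this range, with $R/\varepsilon\ge200$, Theorem 3.4(ii) is optimal up to an absolute constant.

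**Corollary 3.6.** *Let $d>2/3$. Consider problems with $\operatorname{dist}(z_0,\Omega)\le1$ and given index sets of dimension $d$, with $C_0=\Lambda=1$. There is $c_d>0$ such that, for small $\varepsilon$, reaching $\operatorname{Res}\le\varepsilon$ with probability at least $1/2$ on all these problems requires $c_d\varepsilon^{-d-2/3}$ calls. Deterministic methods require $c_d\varepsilon^{-d-1}$ calls.*

*Proof.* Let $n_0$ be the largest integer with $2^{-n_0}\ge6\varepsilon$. Apply Theorem 3.5 with $R=1$ and $N=\lfloor2^{dn_0}\rfloor$. The condition $N\ge2T$ in part (i) holds for small $\varepsilon$.

Let $I_n=\{a_0\}$ for $n<n_0$. For $n\ge n_0$, let $I_n$ be a fixed set containing one index of each label, including $a_0$. Let $I'_n$ be a fixed singleton. These sets do not depend on the hidden choices, and they satisfy Definition 3.2 by the last assertion of Theorem 3.5. $\square$

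The deterministic lower bound also has the correct order as $N\to\infty$.

**Proposition 3.7.** *Let a finite system be given, together with numbers $R\ge\operatorname{dist}(z_0,F)$ and $0<\varepsilon\le R$. A deterministic method makes all residuals at most $\varepsilon$ using $N\lceil4R/\varepsilon\rceil+C(R/\varepsilon)$ evaluations or fewer, where $C(R/\varepsilon)$ is independent of $N$.*

*Proof.* Translate so that $z_0=0$, and put $L=\lceil4R/\varepsilon\rceil$ and $\delta=\varepsilon^2/(100R)$. Maintain a polyhedron $Z\supset F$ and vectors $u_1,\dots,u_N$. Initially $Z=\mathcal H_1$, $u_i=0$ and $x_0=0$.

In pass $k=1,\dots,L$, treat indices with equal $u_i$ consecutively. For index $i$, evaluate its residual at $P_Z(-u_i)$. While that residual exceeds $\delta$, intersect $Z$ with the cut of depth $\delta/2$ from (3.3) and repeat. Call the final point $w_{i,k}$. After the pass, set $x_k=P_Z0$ and replace each $u_i$ by $u_i+w_{i,k}-x_k$.

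Since $Z$ only shrinks, $\langle u_i+w_{i,k},x_k-w_{i,k}\rangle\ge0$ and $\|w_{i,k}\|\ge\|x_{k-1}\|$. Consequently

$$\|u_i+w_{i,k}-x_k\|^2\le\|u_i\|^2+\|x_k\|^2-\|w_{i,k}\|^2\le\|u_i\|^2+\|x_k\|^2-\|x_{k-1}\|^2.$$

Thus $\|u_i\|\le R$ throughout, and $\|w_{i,k}-P_F0\|\le2R$.

Output $\frac1L\sum_{k=1}^L x_k$. For each $i$, this point is within $R/L\le\varepsilon/4$ of $\frac1L\sum_k w_{i,k}$. By Lemma 2.4, the $i$th residual of the latter point is at most $\delta+\sqrt{4\delta R}\le\varepsilon/2$. So every residual of the output is at most $\varepsilon$.

While one class of equal $u_i$ is treated, each cut increases $\operatorname{dist}(-u_i,Z)^2\le4R^2$ by at least $\delta^2/4$. The class therefore causes at most $B=16R^2/\delta^2$ cuts and splits into at most $B+1$ classes. There is one class initially, so there are at most $(B+1)^L$ cuts in all. The number of evaluations is $NL$ plus the number of cuts. $\square$

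## 4. NUMERICAL ILLUSTRATION

The following example isolates the effect of the average (3.5). It uses exact projections in place of the tests, and all values come from closed formulas.

**Example 4.1.** In $\mathbb R^L$, let $z_0=0$ and $h=L^{-1/2}$. Consider the projections onto

$$C_1=\{x:x^{(1)}\ge h\},\qquad C_j=\{x:x^{(j)}\ge x^{(j-1)}\}\quad(2\le j\le L).$$

Here $R=1$. The point nearest to $z_0$ in the first $k$ sets is $x_k=h(e_1+\dots+e_k)$, with $x_0=0$. For $k<L$, it violates only $C_{k+1}$. The residual is $h$ for $k=0$ and $h/\sqrt2$ otherwise.

The weights in (3.5) are equal, so $\bar x^{(j)}=h(L-j)/L$. The largest residual of $\bar x$ is therefore $L^{-3/2}$.

TABLE 2. Largest residual in Example 4.1.

| $L$ | Best of $x_0,\dots,x_{L-1}$ | Their average |
|---|---|---|
| 4 | $3.54\times10^{-1}$ | $1.25\times10^{-1}$ |
| 16 | $1.77\times10^{-1}$ | $1.56\times10^{-2}$ |
| 64 | $8.84\times10^{-2}$ | $1.95\times10^{-3}$ |
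| 256 | $4.42\times10^{-2}$ | $2.44\times10^{-4}$ |

## 5. APPLICATIONS

The proof of Theorem 3.4 uses $a$ and $b$ only as labels, so they may range over arbitrary sets.

### 5.1. Application to Parametric Split Variational Inequalities

**Corollary 5.1.** *For $\xi\in[0,1]^d$, let $B_\xi:\mathcal A_1\to\mathcal H_1$ and $B'_\xi:\mathcal A_2\to\mathcal H_2$ be monotone and hemicontinuous. Suppose that they are $\lambda$-Lipschitz in $\xi$, uniformly in their argument. Let $\Omega$ consist of those $x\in\operatorname{Fix}(\mathcal T)$ with $Ax\in\mathcal A_2$ and*

$$\langle B_\xi x,y-x\rangle\ge0,\qquad\langle B'_\xi Ax,v-Ax\rangle\ge0\qquad(y\in\mathcal A_1,\ v\in\mathcal A_2,\ \xi\in[0,1]^d).$$

*If $\Omega\neq\emptyset$, the sequence of Theorem 3.4, with dyadic grids and $\varepsilon_n=2^{-n}$, converges strongly to $P_\Omega z_0$. For $d\ge4$, it reaches $\operatorname{Res}\le\varepsilon$ in $O(\varepsilon^{-d-2/3})$ expected evaluations.*

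*Proof.* The bifunctions $\langle B_\xi x,y-x\rangle$ satisfy (H1). Adding the inequalities (2.2) for $\xi$ and $\xi'$ and using monotonicity gives $\|S_\xi g-S_{\xi'}g\|\le r\lambda|\xi-\xi'|$. The same holds in $\mathcal H_2$. The dyadic grids therefore have dimension $d$. $\square$

### 5.2. Application to the Split Common Fixed Point Problem

**Corollary 5.2.** *Let $U_i:\mathcal H_1\to\mathcal H_1$ and $V_j:\mathcal H_2\to\mathcal H_2$ be $N$ nonexpansive mappings in total. Suppose that*

$$F=\bigcap_i\operatorname{Fix}(U_i)\cap\bigcap_jA^{-1}\operatorname{Fix}(V_j)\ne\emptyset.$$

*Algorithm 3.3 finds $x$ with $\|x-U_ix\|\le\varepsilon$ and $\sqrt\varkappa\|Ax-V_jAx\|\le\varepsilon$ for all $i,j$. Its expected cost is $O(\Psi(N,\operatorname{dist}(z_0,F)/\varepsilon))$, and its outputs converge strongly to $P_Fz_0$ as $\varepsilon\to0$.*

*Proof.* Apply Steps 1–5 of Theorem 3.4 to the pairs $(I,U_i)$ and $(\sqrt\varkappa A,\sqrt\varkappa V_j(\cdot/\sqrt\varkappa))$. $\square$

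## 6. CONCLUSION

Under (H1)–(H3), Algorithm 3.3 yields the strong convergence asserted in [1] for trifunctions whose slices have different resolvents. It also bounds the cost of making all residuals small. As $N\to\infty$, the optimal cost per slice has order $(R/\varepsilon)^{2/3}$ for randomized methods and $R/\varepsilon$ for deterministic ones.

These estimates concern residuals, and no rate is claimed for $\|z_n-q\|$. We have not shown that the second term of $\Psi$ is necessary. In particular, the optimal cost for index dimension $0<d\le10/3$ is not determined here.

## REFERENCES

[1] W.S. Abed, A.E. Hashoosh, Halpern-Type Algorithm Strong Convergence for Split Tri-Equilibrium Problems in Hilbert Spaces, 2026.

[2] Z. He, The Split Equilibrium Problem and Its Convergence Algorithms, J. Inequal. Appl. 2012 (2012), 162.

[3] K.R. Kazmi, S.H. Rizvi, Iterative Approximation of a Common Solution of a Split Equilibrium Problem, a Variational Inequality Problem and a Fixed Point Problem, J. Egypt. Math. Soc. 21 (2013), 44–51.

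[4] E. Sulaver, Sharp Vanishing-Resolvent Thresholds for Viscosity Equilibrium and Split Fixed-Point Iterations, arXiv:2612.09454, 2026.

[5] Y. Haugazeau, Sur les Inéquations Variationnelles et la Minimisation de Fonctionnelles Convexes, Thèse, Université de Paris, 1968.

[6] P.L. Combettes, Strong Convergence of Block-Iterative Outer Approximation Methods for Convex Optimization, SIAM J. Control Optim. 38 (2000), 538–565.

[7] P.L. Combettes, S.A. Hirstoaga, Equilibrium Programming in Hilbert Spaces, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[8] B. Halpern, Fixed Points of Nonexpanding Maps, Bull. Am. Math. Soc. 73 (1967), 957–961.

[9] F. Lieder, On the Convergence Rate of the Halpern-Iteration, Optim. Lett. 15 (2021), 405–418.

[10] J. Diakonikolas, Halpern Iteration for Near-Optimal and Parameter-Free Monotone Inclusion and Strong Solutions to Variational Inequalities, in: Conference on Learning Theory, 2020.

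[11] J. Park, E.K. Ryu, Exact Optimal Accelerated Complexity for Fixed-Point Iterations, Proc. Mach. Learn. Res. 162 (2022), 17420–17457.

[12] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Thinking Inside the Ball: Near-Optimal Minimization of the Maximal Loss, in: Conference on Learning Theory, 2021.

[13] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford, Stochastic Bias-Reduced Gradient Methods, in: Advances in Neural Information Processing Systems 34, 2021.

[14] K.L. Clarkson, Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small, J. ACM 42 (1995), 488–499.

[15] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[16] R.E. Bruck, On the Convex Approximation Property and the Asymptotic Behavior of Nonlinear Contractions in Banach Spaces, Israel J. Math. 38 (1981), 304–314.

[17] B. Woodworth, N. Srebro, Tight Complexity Bounds for Optimizing Composite Objectives, in: Advances in Neural Information Processing Systems 29, 2016.
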